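# Sliced Wasserstein distances on Banach spaces and a statistical characterization of Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sliced Wasserstein distances replace the Wasserstein distance because their sample complexity does not depend on the dimension. We determine the separable Banach spaces on which slicing achieves this without changing the topology. We then consider all convex distances that lie below a Wasserstein distance and separate spheres from their centers at every scale. Our main theorem is that some such distance, with some estimator, attains the rate $n^{-1/2}$ if and only if the space is isomorphic to a Hilbert space. On $L^r$ the best rate is $n^{-\min\{1/r,\,1-1/r\}}$. There is no uniform rate on $C[0,1]$, on the Schatten classes with $r\ne2$, or on the Wasserstein space over $\mathbb R^3$.

## 1. Introduction

Fix $p\in[1,\infty)$ and a complete separable metric space $(\mathcal X,\mathsf d)$. The set $\mathcal P_p(\mathcal X)$ of Borel probability measures with finite $p$-th moment carries the Wasserstein distance
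$$W_p(\mu,\nu)=\Big(\inf_\pi\int \mathsf d(x,y)^p\,d\pi(x,y)\Big)^{1/p},$$
where $\pi$ ranges over couplings of $\mu$ and $\nu$. Empirical measures converge slowly in $W_p$ in high dimension [FG], and can converge only logarithmically on function spaces [Le]. Slicing avoids this by averaging the distances between one-dimensional projections [Bon].

Han [H] defined a sliced distance on a Hilbert space and proved the empirical rate $n^{-1/(2p)}$. That paper relies on the inner product and asks what happens in Banach spaces. Piening and Beinert [PB] and Wang [W] have since defined sliced distances there, using probability measures on the dual. Boedihardjo [Bo] found essentially sharp rates for the max-sliced distance of order one.

In infinite dimensions these distances lose the topology of $W_p$. Even on the unit ball of a Hilbert space, convergence in them does not imply narrow convergence (Example 2.3). This leads to the question studied here: on which spaces can any distance, sliced or not, keep the topology of $W_p$ and still be estimated at a dimension-free rate?

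Call a pseudometric $D$ on $\mathcal P_p(\mathcal X)$ **$(p,K)$-admissible**, where $K\ge1$, if

- **(A1)** $D\le W_p$;
- **(A2)** $D^p$ is jointly convex under mixtures of measures;
- **(A3)** $D(\mu,\delta_x)\ge R/K$ whenever $\mu$ is concentrated on the sphere with center $x$ and radius $R$.

We call $D$ admissible if this holds for some $p$ and $K$. Condition (A2) holds for Wasserstein, sliced and max-sliced distances, and for all integral probability metrics. On a Banach space, a metric satisfying (A2) is a multiple of an admissible one as soon as it is translation invariant, scales like $W_p$, and induces the topology of $W_p$ (Lemma 2.4).

Our main result is Theorem 5.1:

> *A separable Banach space carries an admissible distance in which bounded distributions can be estimated uniformly at the rate $n^{-1/2}$ if and only if it is isomorphic to a Hilbert space.*

We also determine the best rate, over all admissible distances and all estimators, on the following spaces (Theorems 4.1, 4.2 and 5.2).

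| Space | Best rate | Attained by |
|---|---|---|
| Hilbert space | $n^{-1/2}$ | Gaussian slicing |
| $L^r$, $1<r<2$ | $n^{-(1-1/r)}$ | $r$-stable slicing |
| $L^r$, $2<r<\infty$ | $n^{-1/r}$ | a distance that is not sliced |
| $L^1$, $c_0$, $C[0,1]$ | none | |
| Schatten class $\mathcal S_r$, $r\neq2$ | none | |
| $(\mathcal P_2(\mathbb R^d),W_2)$, $d\ge3$ | none | |

For $1<r<\infty$ the space $\mathcal S_r$ is uniformly convex and has the same type and cotype as $L^r$, so these invariants do not decide the question. The last line concerns distances between laws of random measures, a recent application of infinite-dimensional slicing [PB, Ak].

For sliced distances the classification is complete. A sliced distance of order $p$ can induce the topology of $W_p$ exactly when the space embeds in $L^p$ (Theorem 3.2). It can also have a uniform empirical rate exactly when the space is isomorphic to a Hilbert space or embeds in $L^r$ for some $p<r<2$ (Theorem 4.1).

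Type is a classical obstruction to estimating means [HP], and Rademacher averages bound the empirical max-sliced error from below [Bo]. That obstruction allows the rate $n^{-1/2}$ on every space of type 2. The new point is that (A2) and (A3) also force cotype. Our argument compares long edges with short diagonals, as in the metric cotype of Mendel and Naor [MN]. A result in a similar spirit, for sketching rather than sampling, is [AKR]. Particular dimension-free integral probability metrics are studied in [HHL].

Section 2 defines the sliced distances, and Section 3 treats narrow convergence. Section 4 proves the upper bounds. Section 5 proves the lower bounds and the main theorem.

### 1.1. Notation

Throughout, $X\neq\{0\}$ is a real separable Banach space, $L^r=L^r[0,1]$, and embeddings of Banach spaces are linear and isomorphic. The $\eta_i$ are independent uniform signs.

*Empirical measure.* For an i.i.d. sample $X_1,\dots,X_n$ from $\mu$, put $\mu^n=\frac1n\sum_i\delta_{X_i}$.

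*Risks.* With $B$ ranging over closed balls and $R>0$ the radius of $B$, set
$$\mathcal E_n(D)=\sup_B\frac1R\sup_{\mu(B)=1}\mathbb E D(\mu^n,\mu),\qquad 
\mathcal R_n(D)=\sup_B\frac1R\inf_{\tilde\mu}\sup_{\mu(B)=1}\mathbb E D\big(\tilde\mu(X_1,\dots,X_n),\mu\big).$$
The infimum is over Borel maps $\tilde\mu:\mathcal X^n\to\mathcal P_p(\mathcal X)$, so $\mathcal R_n\le\mathcal E_n$.

## 2. Sliced distances on $\mathcal P_p(X)$

### 2.1. Projected measures

Let $(\Omega,\lambda)$ be a probability space and let $T:X\to L^p(\lambda)$ be linear with $\|T\|\le1$. We regard $Tx(\omega)$ as the projection of $x$ in the direction $\omega$. The direction need not belong to $X^*$. For example, $T$ may be a multiple of white noise on a Hilbert space, the analogue of the Gaussian projections used in $\mathbb R^d$ in [Na].

There is a jointly measurable $t:\Omega\times X\to\mathbb R$ with $t(\cdot,x)=Tx$ a.e. for every $x$. To see this, fix a dense sequence $(x_j)$ and representatives of the $Tx_j$. Let $\pi_k(x)$ be the first $x_j$ within $2^{-k}$ of $x$. Put $t(\omega,x)=\lim_kT\pi_k(x)(\omega)$ when the limit exists, and $0$ otherwise.

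Define $\hat\mu_\omega=t(\omega,\cdot)_\#\mu$. By Fubini's theorem, for a.e. $\omega$ this measure lies in $\mathcal P_p(\mathbb R)$ and does not depend on the choice of $t$.

**Definition 2.1.** The sliced Wasserstein distance associated with $T$ is
$$SW_p^T(\mu,\nu)=\Big(\int_\Omega W_p^p(\hat\mu_\omega,\hat\nu_\omega)\,d\lambda(\omega)\Big)^{1/p}.$$

### 2.2. Admissibility

We call $D$ *homogeneous* if dilating both measures by $a>0$ multiplies $D$ by $a$.

**Lemma 2.2.** *$SW_p^T$ is a translation invariant, homogeneous pseudometric satisfying (A1) and (A2), and*
$$SW_p^T(\mu,\delta_y)^p=\int\|T(x-y)\|_p^p\,d\mu(x).\tag{1}$$
*It is admissible if and only if $T$ is an embedding.*

*Proof.* Projecting a coupling $\pi$ and applying Fubini's theorem gives $SW_p^T(\mu,\nu)^p\le\int\|T(x-y)\|_p^p\,d\pi$, with equality when $\nu$ is a point mass. This proves (A1) and (1), and (1) gives the last assertion. For fixed $a$ and $y$, we have $t(\omega,ax+y)=a\,t(\omega,x)+t(\omega,y)$ for $\lambda\otimes\mu$-a.e. $(\omega,x)$. The remaining properties are therefore inherited from $W_p$ on $\mathbb R$. ∎

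**Example 2.3.** Up to normalization, the distances of [H, PB, W] have $Tx(\theta)=\theta(x)$, where $\lambda$ is a probability measure on $X^*$ with $\int\|\theta\|^pd\lambda\le1$. Then
$$\sum_i\|Tx_i\|_p^p\le\sup_{\|\theta\|\le1}\sum_i|\theta(x_i)|^p.$$
If $T$ were an embedding, the identity of $X$ would be $p$-summing. This forces $\dim X<\infty$ [DJT, Theorem 2.18]. In infinite dimensions there are thus unit vectors $x_k$ with $SW_p^T(\delta_{x_k},\delta_0)\to0$. In particular, the narrow convergence in [H, Theorem 3.4] does not hold for the norm topology.

The max-sliced distance has the same defect. The uniform measure on $k$ orthonormal vectors is within $k^{-1/\max\{p,2\}}$ of $\delta_0$.

**Lemma 2.4.** *Let $D$ be a translation invariant, homogeneous metric on $\mathcal P_p(X)$ that satisfies (A2) and induces the topology of $W_p$. Then a multiple of $D$ is admissible.*

*Proof.* Compare neighborhoods of $\delta_0$, then dilate and translate. This gives $C$ with
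$$C^{-1}W_p(\mu,\delta_x)\le D(\mu,\delta_x)\le CW_p(\mu,\delta_x).$$
Applying (A2) to a coupling gives $D\le CW_p$ for finitely supported measures, and then for all measures by density. Hence $D/C$ is $(p,C^2)$-admissible. ∎

## 3. Narrow convergence

Choose $\phi_i\in X^*$ with $\|x\|=\sup_i\phi_i(x)$ for all $x$. Let $(\theta_j)_{j\ge1}$ enumerate their finite rational combinations of norm at most one. Write $SW_p^0$ for the sliced distance given by $T_0x(j)=\theta_j(x)$ and $\lambda(\{j\})=2^{-j}$.

**Lemma 3.1.** *If $SW_p^0(\mu_k,\mu)\to0$ and $W_p(\mu_k,\delta_y)\to W_p(\mu,\delta_y)$ for every $y\in X$, then $W_p(\mu_k,\mu)\to0$.*

*Proof.* The map $\Phi=(\phi_i):X\to\mathbb R^{\mathbb N}$ is a continuous injection, hence a Borel isomorphism onto a Borel set. Every finite rational combination of coordinates converges in law. So $(\Phi_\#\mu_k)$ is tight, and characteristic functions identify each limit point as $\Phi_\#\mu$. Skorokhod's theorem gives $Z_k\sim\mu_k$ and $Z\sim\mu$ with $\phi_i(Z_k)\to\phi_i(Z)$ a.s. for all $i$.

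Fix $y$, and put $h_k=\|Z_k-y\|^p$ and $h=\|Z-y\|^p$. Then $\liminf h_k\ge h$ a.s. and $\mathbb Eh_k\to\mathbb Eh$. By dominated convergence,
$$\mathbb E|h_k-h|=\mathbb E(h_k-h)+2\mathbb E(h-h_k)_+\to0.$$
Thus $\|Z_k\|^p$ is uniformly integrable, and $\|Z_k-y\|\to\|Z-y\|$ in probability for every $y$.

Given $\varepsilon>0$, choose finitely many points $y$ such that $Z$ is within $\varepsilon$ of one of them with probability at least $1-\varepsilon$. The triangle inequality gives $\limsup_k\mathbb P(\|Z_k-Z\|>3\varepsilon)\le\varepsilon$. Hence $Z_k\to Z$ in probability, and so in $L^p$. ∎

**Theorem 3.2.** *Some $SW_p^T$ induces the topology of $W_p$ on $\mathcal P_p(X)$ if and only if $X$ embeds in $L^p$. Every such $SW_p^T$ is admissible.*

*Proof.* If the topologies agree, then $\|Tx_k\|_p\to0$ implies $x_k\to0$ by (1). So $T$ is an embedding and $SW_p^T$ is admissible. Separable subspaces of $L^p(\lambda)$ embed in $L^p$.

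Conversely, let $T_1$ be an embedding with $\|T_1\|\le1$. Construct $T_0$ for the equivalent norm $\|T_1x\|_p$. Let $T=T_1\oplus T_0$ act on the disjoint union of the two probability spaces, each with weight $\frac12$. Then
$$(SW_p^T)^p=\tfrac12(SW_p^{T_1})^p+\tfrac12(SW_p^0)^p.\tag{2}$$
If $SW_p^T(\mu_k,\mu)\to0$, then (1) and the triangle inequality give the hypotheses of Lemma 3.1 for the equivalent norm. So $W_p(\mu_k,\mu)\to0$. The reverse implication is (A1). ∎

## 4. Approximation by empirical measures

All distances in this section are translation invariant and homogeneous, so it is enough to consider measures on the unit ball.

### 4.1. Sliced distances

**Theorem 4.1.** *There is a sliced distance $SW_p^T$ that induces the topology of $W_p$ and satisfies $\mathcal E_n(SW_p^T)\to0$ if and only if one of the following holds.*

1. *$X$ is isomorphic to a Hilbert space. Then one can have $\mathcal E_n\le Cn^{-1/(2p)}$.*
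2. *$X$ embeds in $L^r$ for some $p<r<2$. Then one can have $\mathcal E_n\le Cn^{1/r-1/p}$.*

We use two known results. For measures on $\mathbb R$ with distribution functions $F$ and $G$, one has $W_p^p\le p2^{p-1}\int|u|^{p-1}|F(u)-G(u)|\,du$ [BL, Proposition 7.14]. By Rosenthal's theorem [R], if $1\le p<2$, a closed subspace of $L^p$ containing no copy of $\ell^p$ embeds in $L^r$ for some $r\in(p,2]$.

*Proof. Sufficiency.* Let $\psi(u)=\sup_{\|x\|\le1}\lambda(|Tx|\ge u)$. At a point $u$, the empirical distribution function of $\hat\mu_\omega$ has mean absolute error at most $\min\{2q,\sqrt{q/n}\}$, where $q=\hat\mu_\omega(\{|\cdot|\ge|u|\})$. This bound is concave and increasing in $q$, and $\int q\,d\lambda\le\psi(|u|)$. Therefore
$$\mathcal E_n(SW_p^T)^p\le p2^p\int_0^\infty u^{p-1}\min\big\{2\psi(u),\sqrt{\psi(u)/n}\big\}\,du.\tag{3}$$

We use the distance (2). The part $T_0$ contributes to $\psi$ only for $u\le1$. In case 1, let $T_1$ be a multiple of an isonormal Gaussian process for an equivalent Hilbert norm. Then $\psi$ has Gaussian decay, and (3) is $O(n^{-1/2})$.

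In case 2, let $T_1x$ be a multiple of the integral of $x\in L^r$ against a symmetric $r$-stable process. It has the law of $c\|x\|_r\zeta$ for a fixed $r$-stable variable $\zeta$, so $T_1$ is an embedding into $L^p$ [BDK], and $\psi(u)\le Cu^{-r}$. Split (3) at $u=n^{1/r}$. Since $r/2<p<r$, both parts are $O(n^{p/r-1})$.

*Necessity.* We first show that $\{|Tx|^p:\|x\|\le1\}$ is uniformly integrable. Otherwise there are $c>0$, vectors $x_j$ in the unit ball and disjoint sets $E_j$ with $\|1_{E_j}Tx_j\|_p\ge c$. Put
$$\mu=\frac1L\sum_{j\le L}\delta_{x_j},\qquad g=\sum_{j\le L}1_{E_j}|Tx_j|,\qquad h=\max_{i\le n}|TX_i|.$$
The projection of $\mu^n$ lives on $[-h,h]$, while that of $\mu$ gives mass at least $1/L$ to $\{|\cdot|\ge g\}$. Hence
$$SW_p^T(\mu^n,\mu)\ge L^{-1/p}\|(g-h)_+\|_p\ge c-(n/L)^{1/p}.$$
Letting $L\to\infty$ gives $\mathcal E_n\ge c$ for all $n$, a contradiction.

So for each $\delta>0$ there is $A$ with $\|Tx\,1_{|Tx|>A}\|_p\le\delta$ on the unit ball. Also $\|Tx\|_p\ge\|x\|/K$ for some $K$, by Theorem 3.2.

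If $p\ge2$, take $\delta=1/(2K)$. For unit vectors $x$ we get $(2K)^{-p}\le A^{p-2}\|Tx\|_2^2\le A^{p-2}$. Thus $\|Tx\|_2$ is an equivalent Hilbert norm.

If $p<2$, the same truncation gives $\mathbb E\|\sum_{i\le l}\eta_iTx_i\|_p\le A\sqrt l+\delta l^{1/p}$ for $x_i$ in the unit ball. As $\delta$ is arbitrary, $X$ contains no copy of $\ell^p$, and Rosenthal's theorem applies. ∎

### 4.2. The spaces $L^r$ with $r>2$

These spaces lack cotype 2, so they satisfy neither condition of Theorem 4.1. To show that the lower bound of Section 5 is still sharp for them, we use
$$\Delta(\mu,\nu)=\sup_y|W_1(\mu,\delta_y)-W_1(\nu,\delta_y)|.$$
Related dimension-free bounds, for balls with a margin in Lebesgue spaces, appear in [IJN]. In this subsection $r'=r/(r-1)$, and constants depend only on $r$.

**Theorem 4.2.** *On $L^r$ with $2<r<\infty$, the distance $D=\frac12(\Delta+SW_1^0)$ is $(1,2)$-admissible, induces the topology of $W_1$, and satisfies $\mathcal E_n(D)\le Cn^{-1/r}$.*

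The proof uses a weighted estimate.

**Lemma 4.3.** *For $z_1,\dots,z_n\in L^r$, $w_i\ge0$ and $\rho>0$,*
$$\mathbb E\sup_{\|y\|=\rho}\sum_i\eta_iw_i\|z_i-y\|^r\le CH,\qquad H=\rho\Big(\sum_iw_i^{r'}\|z_i\|^r\Big)^{1/r'}+\rho^{r-1}\Big(\sum_iw_i^2\|z_i\|^2\Big)^{1/2}.$$

*Proof.* For real numbers $a_i$ and $\Lambda>0$, put
$$G(b)=\sum_i\eta_iw_i\big(|a_i-b|^r-|a_i|^r-|b|^r\big),\quad A^2=\sum_iw_i^2|a_i|^{2r-2},\quad B^2=\sum_iw_i^2a_i^2,$$
and $b_0=\max\{(A/\Lambda)^{1/(r-1)},B/\Lambda\}$. Khintchine's inequality gives
$$(\mathbb E|G'(b)|^{r+1})^{1/(r+1)}\le C(A+B|b|^{r-2})\le C\Lambda b_0\max\{b_0,|b|\}^{r-2}.$$
Since $G(0)=0$,
$$\sup_b\big(G(b)-\Lambda|b|^r\big)\le\int_{\mathbb R}\big(|G'(b)|-\Lambda|b|^{r-1}\big)_+\,db.$$
For $|b|\le b_0$ the integrand has mean at most $C\Lambda b_0^{r-1}$. For $|b|>b_0$ it has mean at most $C\Lambda b_0^{r+1}b^{-2}$, because $(v-c)_+\le v^{r+1}/c^r$. Thus
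$$\mathbb E\sup_b\big(G(b)-\Lambda|b|^r\big)\le C\Lambda b_0^r\le C\big(\Lambda^{1-r'}A^{r'}+\Lambda^{1-r}B^r\big).$$

Apply this with $a_i=z_i(\tau)$ and $b=y(\tau)$, and integrate over $\tau\in[0,1]$. The term $\sum_i\eta_iw_i(\|z_i\|^r+\rho^r)$ is centered and does not depend on $y$. So the expectation in the lemma is at most
$$\Lambda\rho^r+C\big(\Lambda^{1-r'}\|A\|_{r'}^{r'}+\Lambda^{1-r}\|B\|_r^r\big).$$
We have $\rho\|A\|_{r'}\le H$ because $r'\le2$, and $\rho^{r-1}\|B\|_r\le H$ by Minkowski's inequality in $L^{r/2}$. Take $\Lambda=H\rho^{-r}$; the case $H=0$ is trivial. ∎

*Proof of Theorem 4.2.* Admissibility is immediate, Lemma 3.1 gives the topology, and (3) gives $\mathcal E_n(SW_1^0)\le2n^{-1/2}$. It remains to treat $\Delta$.

Fix $x_1,\dots,x_n$ in the unit ball and let $\Sigma(y)=\sum_i\eta_i(\|x_i-y\|-\|y\|)$. By symmetrization it suffices to prove $\mathbb E\sup|\Sigma|\le Cn^{1/r'}$. By symmetry, $\mathbb E\sup|\Sigma|\le2\mathbb E\sup\Sigma+\mathbb E|\Sigma(0)|$, and $\mathbb E|\Sigma(0)|\le\sqrt n$. Put
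$$\rho(y)=\min_i\|x_i-y\|,\qquad g_i(y)=\|x_i-y\|-\rho(y)\in[0,2].$$
Since $|\rho(y)-\|y\||\le1$, we may replace $\Sigma$ by $\sum_i\eta_ig_i$ at a cost of $\sqrt n$.

*One nearest point and one radius.* Consider a nonempty set $Y_{j,\rho}=\{y:\|y-x_j\|=\rho(y)=\rho\}$ with $\rho>0$. Let $z_i=x_i-x_j$ and $w_i=(\rho+\|z_i\|)^{1-r}$. On this set $3\|x_i-y\|\ge\rho+\|z_i\|$, so
$$|g_i(y)-g_i(y')|\le3^{r-1}w_i\,\big|\|x_i-y\|^r-\|x_i-y'\|^r\big|.$$
By the contraction principle [LT, Theorem 4.12 and its proof], coordinatewise domination of increments implies domination of expected Rademacher suprema. Moreover $\rho w_i\|z_i\|^{r-1}\le2$ and $\rho^{r-1}w_i\|z_i\|\le2$. Lemma 4.3 now gives
$$\mathbb E\sup_{Y_{j,\rho}}\sum_i\eta_ig_i\le Cn^{1/r'}.\tag{4}$$
For $\rho=0$ the set is a single point and (4) is trivial.

*Discretization.* Moving $y$ along the segment towards a nearest point $x_j$ keeps $x_j$ nearest. If $\rho(y)\le n$, move it until $\rho\in\frac1n\mathbb Z$. Each $g_i$ changes by at most $2/n$.

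If $\rho(y)>n$, move it until $\rho=n$. For a unit vector $u$ with norming functional $u^*$, the standard smoothness inequality in $L^r$ is $\|\rho u-z\|^2\le\rho^2-2\rho u^*(z)+(r-1)\|z\|^2$. It implies
$$0\le\|\rho u-z\|-\rho+u^*(z)\le(r-1)\|z\|^2/(2\rho).$$
So each $g_i$ changes by at most $2(r-1)/n$.

The full supremum is therefore within $C$ of a maximum of at most $n(n^2+1)$ of the suprema in (4). Each changes by at most $4$ when one sign is flipped. By the bounded differences inequality, their maximum has mean at most $Cn^{1/r'}+C\sqrt{n\log(2n)}$. This is $O(n^{1/r'})$ because $r>2$. ∎

## 5. Lower bounds for admissible distances

This section proves the following two theorems.

**Theorem 5.1.** *For a separable Banach space $X$, the following are equivalent.*

1. *$X$ is isomorphic to a Hilbert space.*
2. *Some $SW_1^T$ induces the topology of $W_1$ and satisfies $\mathcal E_n(SW_1^T)=O(n^{-1/2})$.*
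3. *Some admissible $D$, of any order, satisfies $\liminf_n\sqrt n\,\mathcal R_n(D)<\infty$.*

**Theorem 5.2.** *Let $D$ be $(p,K)$-admissible on $\mathcal P_p(\mathcal X)$, and let $1\le r<\infty$. There is $c=c(p,K,r)>0$ such that, for all $n$:*

1. *if $\mathcal X=L^r$, then $\mathcal R_n(D)\ge c\,n^{-\min\{1/r,\,1-1/r\}}$;*
2. *if $\mathcal X=c_0$ or $C[0,1]$, then $\mathcal R_n(D)\ge c$;*
3. *if $\mathcal X$ is the Schatten class $\mathcal S_r$ with $r\ne2$, then $\mathcal R_n(D)\ge c$;*
4. *if $\mathcal X=(\mathcal P_2(\mathbb R^d),W_2)$ with $d\ge3$, then $\mathcal R_n(D)\ge c$.*

By Theorems 4.1 and 4.2, the rate in part 1 is attained for every $r>1$, with $p=1$ and the empirical measure.

Fix a $(p,K)$-admissible $D$ and a sample size $n$, and put
$$k=\lceil p\rceil,\qquad N=8kn,\qquad\varrho=24p\,\mathcal R_n(D).$$
Let $S$ be a uniformly random subset of $\{1,\dots,N\}$ of size $N/2$. Given $S$, let $I$ be uniform on $S$ and $J$ uniform on $S^c$. The signs $\eta_i$ are independent of $(S,I,J)$.

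### 5.1. Random halves of a finite set

The first lemma removes the estimator from the problem. It uses the median device of [NY].

**Lemma 5.3.** *Let $x_1,\dots,x_N$ lie in a ball of radius $R$, and write $\mu_A=|A|^{-1}\sum_{i\in A}\delta_{x_i}$. Then*
$$\big(\mathbb ED^p(\mu_S,\mu_{S^c})\big)^{1/p}\le\varrho R.$$

*Proof.* Take $b>R\,\mathcal R_n(D)$ and an estimator with risk at most $b$ on the ball. Given $S$, draw $2k-1$ independent blocks of $n$ i.i.d. uniform indices from $S$. Applying the estimator to the corresponding points gives measures $\tilde\mu_1,\dots,\tilde\mu_{2k-1}$.

Let $\xi$ be the median of the numbers $D(\tilde\mu_l,\mu_S)$. Then $\xi^k$ is at most the sum of all products of $k$ of these numbers with distinct indices. Conditional independence gives $\mathbb E\xi^k\le\binom{2k-1}kb^k\le(4b)^k$.

Let $A$ be the set of indices drawn, so $|A|\le N/4$. Given the draws, $S$ is uniform among the sets of size $N/2$ containing $A$. Let $S'$ be a conditionally independent copy of $S$, and let $\xi'$ be the median of the $D(\tilde\mu_l,\mu_{S'})$. Then $\xi'$ has the law of $\xi$. By the pigeonhole principle, some $\tilde\mu_l$ is within $\xi$ of $\mu_S$ and within $\xi'$ of $\mu_{S'}$. Hence
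$$\big(\mathbb ED^p(\mu_S,\mu_{S'})\big)^{1/p}\le8b.$$

By symmetry,
$$\mathbb E[\mu_{S'}\mid S]=(1-q)\mu_S+q\mu_{S^c},\qquad q=\mathbb E\frac{N/2-|A|}{N-|A|}\in[\tfrac13,\tfrac12].$$
Write this measure as $\nu_S=\beta\mu_S+(1-\beta)\bar\mu$, where $\bar\mu=\mu_{\{1,\dots,N\}}$ and $\beta=1-2q\in[0,\frac13]$. Two applications of (A2) give
$$\big(\mathbb ED^p(\mu_S,\nu_S)\big)^{1/p}\le8b,\qquad D(\nu_S,\bar\mu)\le3^{-1/p}D(\mu_S,\bar\mu).$$
Since $1-3^{-1/p}\ge2/(3p)$, the triangle inequality yields $(\mathbb ED^p(\mu_S,\bar\mu))^{1/p}\le12pb$. The same bound holds for $S^c$, and the lemma follows. ∎

### 5.2. Averaging over translations

We make $D$ translation invariant by using an invariant mean, as in [AMM]. Let $G$ be an abelian group and $f:G\to\mathcal X$ a map such that
$$|x|:=\sup_{y\in G}\mathsf d\big(f(y+x),f(y)\big)<\infty\quad\text{for all }x\in G.$$
For a Banach space we always take $G=X$ and $f=\mathrm{id}$, so that $|x|=\|x\|$.

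Let $\mathbf m$ be a translation invariant mean on the bounded functions on $G$. For finitely supported probability measures $\alpha,\beta$ on $G$, define
$$\bar D(\alpha,\beta)^p=\mathbf m_y\Big[D^p\big(f(y+\cdot)_\#\alpha,\ f(y+\cdot)_\#\beta\big)\Big].$$
By Minkowski's inequality, $\bar D$ is a pseudometric. It is translation invariant and satisfies (A2). In the Banach space case it also satisfies (A3).

For finitely valued random variables $U,V$, write $\bar D(U,V)$ for the distance between their laws. By (A1),
$$\bar D(U,V)\le(\mathbb E|U-V|^p)^{1/p}.\tag{5}$$

Suppose $|x_i|\le R$ for $i\le N$. For each $y$, Lemma 5.3 applies to the points $f(y+x_i)$. Expectation over $S$ is a finite sum and commutes with $\mathbf m$, so
$$\big(\mathbb E\bar D^p(\mu_S,\mu_{S^c})\big)^{1/p}\le\varrho R.\tag{6}$$

The key step is that the two halves may be translated by an element that depends on $S$ before they are mixed. For any family $y_S\in G$, translation invariance and (A2) turn (6) into
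$$\bar D(x_I+y_S,\ x_J+y_S)\le\varrho R.\tag{7}$$
By (A2) again, (7) still holds if the $x_i$ and $y_S$ also depend on a finitely valued random variable independent of $(S,I,J)$.

**Lemma 5.4.** *Let $z_1,\dots,z_N\in G$, let $m\ge1$ be an integer, and put $Y=\sum_{j\ne I}\eta_jz_j$. Then*
$$\bar D(2m\eta_Iz_I,\,0)\le m\varrho\max_{i\le N,\ 1\le a\le2m}|az_i|+2(\mathbb E|Y|^p)^{1/p}.$$

*Proof.* Put $V_u=u\eta_Iz_I+Y$. For $a=1,3,\dots,2m-1$, apply (7) with
$$x_i=a\eta_iz_i,\qquad y_S=\sum_{j\in S}\eta_jz_j-\sum_{j\notin S}\eta_jz_j.$$
The coefficient of $\eta_Iz_I$ in $x_I+y_S$ is $a+1$. The coefficient of $\eta_Jz_J$ in $x_J+y_S$ is $a-1$. In both sums the other $z_j$ carry independent uniform signs, and both $I$ and $J$ are uniform on $\{1,\dots,N\}$. So the two sums have the laws of $V_{a+1}$ and $V_{a-1}$.

Adding the $m$ resulting inequalities bounds $\bar D(V_{2m},V_0)$ by the first term in the statement. By (5), both $\bar D(V_0,0)$ and $\bar D(V_{2m},2m\eta_Iz_I)$ are at most $(\mathbb E|Y|^p)^{1/p}$. ∎

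### 5.3. Characterization of Hilbert spaces

The risk controls Rademacher averages from both sides.

**Lemma 5.5.** *Let $x_1,\dots,x_N$ be unit vectors in $X$, and let $s=(\mathbb E\|\sum_i\eta_ix_i\|^p)^{1/p}$. Then*
$$\varrho\ge\frac1{6K^2s}\qquad\text{and}\qquad\varrho\ge\frac{2s}{KN}.\tag{8}$$
*The second inequality holds for all vectors in the unit ball.*

*Proof. First inequality.* Apply Lemma 5.4 with $z_i=x_i/(2m)$. Its left side is at least $1/K$ by (A3). Jensen's inequality gives $s\ge1$ and $(\mathbb E\|Y\|^p)^{1/p}\le s/(2m)$. Thus
$$1/K\le m\varrho+s/m.$$
Take $m=\lceil2Ks\rceil\le3Ks$.

*Second inequality.* We use the convolution argument for ideal metrics [Z]. Let $b(\alpha)$ denote the mean of a finitely supported $\alpha$. By translation invariance and (A2), convolving both arguments with the same measure does not increase $\bar D$. Hence $\bar D(\alpha^{*l},\beta^{*l})\le l\,\bar D(\alpha,\beta)$.

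By (5) and the law of large numbers, $\bar D(\alpha^{*l},\delta_{lb(\alpha)})=o(l)$, and likewise for $\beta$. Apply (A3) to the two point masses, divide by $l$ and let $l\to\infty$. This gives
$$\|b(\alpha)-b(\beta)\|\le K\bar D(\alpha,\beta).$$
Now apply (6) to the points $\eta_ix_i$ and average over the signs. The vector $b(\mu_S)-b(\mu_{S^c})$ has the law of $\frac2N\sum_i\eta_ix_i$, so $2s/N\le K\varrho$. ∎

*Proof of Theorem 5.1.* The implication $1\Rightarrow2$ is Theorem 4.1, and $2\Rightarrow3$ follows from Theorem 3.2.

Assume 3. Then $\varrho=O(N^{-1/2})$ along a sequence $N\to\infty$. By (8), there is $C$ such that along this sequence
$$C^{-1}\le s/\sqrt N\le C$$
for every choice of $N$ unit vectors.

Let $v_1,\dots,v_l$ be nonzero vectors with $\sum_j\|v_j\|^2=1$. Take $N_j$ copies of $v_j/\|v_j\|$, where $\sum_jN_j=N$ and $N_j/N\to\|v_j\|^2$. Apply the central limit theorem; moments converge by Khintchine's inequality. For independent standard Gaussians $g_j$ we obtain
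$$C^{-1}\le\Big(\mathbb E\Big\|\sum_jg_jv_j\Big\|^p\Big)^{1/p}\le C.$$
All moments of the norm of a Gaussian vector are equivalent, so $X$ has Gaussian type 2 and cotype 2. Kwapień's theorem [K] states that such a space is isomorphic to a Hilbert space. ∎

### 5.4. Function spaces, Schatten classes and Wasserstein spaces

*Proof of Theorem 5.2. Parts 1 and 2.* Disjointly supported unit vectors have $s=N^{1/r}$ in $L^r$, and $s=1$ in $c_0$ and $C[0,1]$. Apply (8).

*Part 3.* We show that $\bar D$ hardly distinguishes sums of commuting matrices from sums of anticommuting ones, and amplify this by tensor products. Such matrices are a familiar source of examples in Schatten classes; see [NO].

For a $q\times q$ matrix, use the norm $\|A\|=(q^{-1}\operatorname{tr}|A|^r)^{1/r}$. It is multiplicative under tensor products, and each such matrix space embeds isometrically in $\mathcal S_r$.

On $(\mathbb R^2)^{\otimes N}$, let $P_i$ act by $\begin{pmatrix}1&0\\0&-1\end{pmatrix}$ on factor $i$. Let $Q_S$ act by $\begin{pmatrix}0&1\\1&0\end{pmatrix}$ on every factor in $S$. These are symmetric involutions.

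If $i\in S$, they anticommute and $(P_i+Q_S)^2=2$. If $i\notin S$, they commute, and $(P_i+Q_S)^2=2+2P_iQ_S$ has eigenvalues $0$ and $4$ with equal multiplicities. Thus
$$\|P_I+Q_S\|=2^{1/2},\qquad\|P_J+Q_S\|=2^{1-1/r}.$$
Divide both random matrices by the larger of these numbers, which exceeds $1$. Let $U$ be the one of norm $1$. The other, $V$, has norm $\kappa=2^{-|1/2-1/r|}<1$. Using independent copies, define
$$Z_l=V_1\otimes\dots\otimes V_l\otimes U_{l+1}\otimes\dots\otimes U_L,\qquad0\le l\le L.$$
Then $\|Z_l\|=\kappa^l$.

Apply (7) in factor $l+1$, treating the other factors as auxiliary randomness. That is, $x_i$ and $y_S$ are the tensor products with the rescaled $P_i$ and $Q_S$ in this position. Since $\|x_i\|\le\kappa^l$, we get $\bar D(Z_l,Z_{l+1})\le\varrho\kappa^l$. By (A3) and (5),
$$\frac1K\le\bar D(Z_0,0)\le\frac{\varrho}{1-\kappa}+\kappa^L.$$
Letting $L\to\infty$ gives $\varrho\ge(1-\kappa)/K$.

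*Part 4.* Andoni, Naor and Neiman [ANN, Theorem 1] proved that the square root of any finite metric embeds in $(\mathcal P_2(\mathbb R^3),W_2)$ with distortion arbitrarily close to $1$. Take $G=(\mathbb Z/4m\mathbb Z)^N$ and
$$\sigma(x,y)=\Big(\frac1{2m}\max_i\operatorname{dist}(x_i-y_i,4m\mathbb Z)\Big)^{1/2}\le1.$$
After a dilation of $\mathbb R^3$, for each $\varepsilon>0$ we obtain $f:G\to\mathcal X$ with
$$\sigma(x,y)\le\mathsf d(f(x),f(y))\le(1+\varepsilon)\sigma(x,y).$$

Apply Lemma 5.4 to the standard generators $z_i$. We have $|az_i|\le1+\varepsilon$ and $|Y|\le(1+\varepsilon)(2m)^{-1/2}$. The points $f(y\pm2mz_i)$ are at distance between $1$ and $1+\varepsilon$ from $f(y)$. Since $\mathcal X$ is geodesic, moving each by at most $\varepsilon$ puts it on the unit sphere around $f(y)$. By (A1) and (A3), the left side in Lemma 5.4 is at least $1/K-\varepsilon$.

Letting $\varepsilon\to0$ gives $1/K\le m\varrho+\sqrt{2/m}$. With $m=\lceil8K^2\rceil\le9K^2$, this yields $\varrho\ge1/(18K^3)$. ∎

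### 5.5. Comparison with sliced distances

On any subspace of $L^1$, Theorem 3.2 provides an admissible sliced distance of order one. It is nearly optimal among all admissible distances and all estimators.

**Corollary 5.6.** *There is an absolute constant $C$ such that, for every $SW_1^T$ and every $(p,K)$-admissible $D$ over $X$,*
$$\mathcal E_n(SW_1^T)\le CKp^2\sqrt{1+\log n}\;\mathcal R_n(D).$$

*Proof.* Let $\mu$ live on the unit ball. Fix $\omega$, put $a_i=t(\omega,X_i)$, and let $(a_i^*)$ be the decreasing rearrangement of $(|a_i|)$. Symmetrizing the empirical distribution function bounds the mean $W_1$ error of this projection by
$$\frac4n\,\mathbb E\int_0^\infty\sqrt{\#\{i:|a_i|>u\}}\,du=\frac4n\,\mathbb E\sum_i(\sqrt i-\sqrt{i-1})\,a_i^*\le\frac{4\sqrt{1+\log n}}n\,\mathbb E\Big(\sum_ia_i^2\Big)^{1/2}.$$
By Khintchine's inequality, the integral over $\omega$ of the last expectation is at most $\sqrt2\,\mathbb E\|\sum_{i\le n}\eta_iX_i\|$. Pad the sum with zeros and apply the second inequality in (8). ∎

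**Remark 5.7.** Neither (A2) nor (A3) can be dropped from Theorem 5.1. The distance $SW_1^0$ satisfies (A1) and (A2) and has rate $n^{-1/2}$ on every $X$. For (A2), let $b(\mu)$ be the mean and $\Gamma(\mu)=\int\|x-b(\mu)\|\,d\mu$. The pseudometric
$$\tfrac13\big(\|b(\mu)-b(\nu)\|+|\Gamma(\mu)-\Gamma(\nu)|\big)$$
satisfies (A1) and (A3), and has rate $n^{-1/2}$ on every space of type 2.

**Remark 5.8.** Theorem 5.1 concerns distances that scale like $W_p$, so it does not cover bounded kernel discrepancies. However, the first inequality in (8) and parts 2–4 of Theorem 5.2 use (A3) only for $R=1$. They apply to every distance satisfying (A1), (A2) and (A3) at that one scale.

We do not know an intrinsic description of all Banach spaces that carry an admissible distance with $\mathcal R_n\to0$.
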